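\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\din}{d^{in}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\logit}{logit}

\title{Bias Term by Term: \\ A Short Proof for Mean-Field HITS on Homophilic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Stoica, Litvak and Chaintreau on HITS in two-community preferential attachment networks. The theorem says that, in a mean-field approximation, minority nodes receive less authority than majority nodes, even at equal indegree, and that homophily widens the gap. We compare the two communities coefficient by coefficient, which removes the need to find the dominant term of each iteration. We then derive the dependence on homophily from one fact: both cross-community linking probabilities are monotone. The argument is uniform in the number of iterations, so it also covers the converged mean-field scores.
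\end{abstract}

\section{Introduction}

Link analysis algorithms turn the structure of a network into a ranking, and so inherit its inequalities. When a network grows by preferential attachment with homophily, a minority already collects less than its share of links~\cite{avin}. \citet{slc} found that HITS~\cite{kleinberg} adds a further disadvantage. In their mean-field description, a minority node scores below a majority node of the \emph{same} indegree, by a factor that worsens as the network becomes more segregated.

Their proof expands the second and third iterates, assigns an order of magnitude to each term using power-law moment estimates, and follows the dominant term through an induction. The dependence on homophily is then reduced to differentiating a rational function, one of whose arguments is defined only implicitly. This leads to our question: \textit{how little must one know about the network and the iterates to see the bias?}

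It turns out that two facts carry the proof. One majority hub outweighs the whole minority in squared degree, and weaker homophily makes each community link to the other more often.

\paragraph{Our contributions:}
\begin{itemize}
\item We replace the analysis of dominant terms by a deterministic comparison of two polynomials with nonnegative coefficients. It treats all iterations and all indegrees together, hubs included. (Proposition~\ref{prop:compare})
\item We replace the moment asymptotics of all orders by a bound on one sum of squares and a bound on one degree. We derive both from the model. (Proposition~\ref{prop:hub})
\item We prove monotonicity in the homophily parameter without expanding the score ratio. The implicit dependence is handled by a single symmetric identity. (Proposition~\ref{prop:mono})
\end{itemize}

\section{Background and Related work}

\subsection{Background and modeling choices}

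\paragraph{The HITS algorithm.} On a directed graph with adjacency matrix $A$, the authority scores start from the indegrees and are multiplied by $A^TA$ at each iteration~\cite{kleinberg}. A node $v$ thus collects the scores found by stepping backward along an edge and then forward along an edge. Suppose all outdegrees equal $d$. Each of the $\din(v)$ backward steps can then be followed by a return to $v$, or by one of $d-1$ other edges.

\paragraph{The mean-field approximation.} \citet{slc} replace the score at the end of each of these other edges by an average that depends only on the color of $v$. Their theorem concerns the resulting recursion, equation~\eqref{eq:mf} below, and so does this paper. We make no claim about the error of this approximation relative to exact HITS.

\subsection{Related work on centrality under homophily}

\paragraph{Degrees.} \citet{avin} introduced the biased preferential attachment model. They showed that the minority's share of the degree is below its share of the population, and they compared the tails and second moments of the two degree distributions. Our Proposition~\ref{prop:hub} is in the spirit of their second-moment comparison. The model is a case of the one studied by \citet{jordan}, whose convergence theorem is the only network result we import. \citet{antunes} obtain the growth exponent of the largest degree of each type when the outdegree is one. The weaker bounds we need for general $d$ come from the standard martingale normalization of degrees, as in \citet{mori}.

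\paragraph{Link analysis rankings.} The closest work is~\cite{slc}, and we know of no other proof of its theorem. The recursion, the remark that the scores are polynomials in the indegree, and the limiting ratio $q_{RB}/q_{BB}$ all come from that paper. The preference of HITS for tightly knit communities was described by \citet{lempel}. For stochastic block models, \citet{dasaratha} shows that segregation makes eigenvector centrality more unequal. That argument uses elasticities, as does our proof of Proposition~\ref{prop:mono}. PageRank on multi-type preferential attachment networks is analyzed in~\cite{antunes} for directed edges and by \citet{borgs} for undirected edges.

\section{A short theory of bias in HITS}

\subsection{Model description and preliminaries}

\paragraph{The Biased Preferential Attachment Model (BPAM).} Fix an outdegree $d\ge2$, a minority ratio $r\in(0,1/2)$ and a homophily parameter $\rho\in(0,1]$. Start from a finite, weakly connected directed graph containing both red ($R$) and blue ($B$) nodes. Nodes then arrive one at a time:
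\begin{itemize}
\item \textit{Color:} the new node is red with probability $r$ and blue otherwise, independently of the past.
\item \textit{Attachment:} it sends $d$ edges to independently drawn existing nodes, with repetitions allowed.
\item \textit{Homophily:} in each draw, a node of its own color has weight equal to that node's total degree, and a node of the other color has $\rho$ times that weight.
\end{itemize}
A smaller $\rho$ means stronger homophily. If red nodes hold a share $\alpha$ of the total degree, an edge sent by a red node, respectively a blue node, crosses to the other community with probability
\begin{equation}\label{eq:xy}
x=\frac{\rho(1-\alpha)}{\alpha+\rho(1-\alpha)},\qquad\text{respectively}\qquad y=\frac{\rho\alpha}{\rho\alpha+1-\alpha}.
\end{equation}

\begin{theorem}[{Jordan~\cite[Proposition 4, Section 2.1.3 and Theorem 2]{jordan}}]\label{thm:jordan}
Almost surely, the red share of the total degree converges to the unique $\alpha\in(0,1)$ satisfying
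\begin{equation}\label{eq:balance}
2\alpha=r+r(1-x)+(1-r)y,
\end{equation}
with $x,y$ as in~\eqref{eq:xy}. Moreover, for each color and each $k\ge0$, the nodes of that color with total degree $d+k$ have a positive limiting proportion.
\end{theorem}

Equation~\eqref{eq:balance} counts the expected number of red endpoints of a new edge. From now on, $\alpha$, $x$ and $y$ denote the equilibrium values.

\paragraph{Mean-field authority scores.} At equilibrium, an edge into color $C$ has a red source with probability $s_C$, where
\begin{equation}\label{eq:s}
s_R=\frac{r(1-x)}{r(1-x)+(1-r)y},\qquad s_B=\frac{rx}{rx+(1-r)(1-y)}.
\end{equation}
In the notation of~\cite{slc}, $x=p^{out}_{RB}$, $y=p^{out}_{BR}$ and $s_C=p^{in}_{CR}$. A backward-forward step from color $C$ reaches color $C'$ with probability $q_{CC'}\in(0,1)$, where
\begin{equation}\label{eq:q}
q_{CB}=s_Cx+(1-s_C)(1-y),\qquad q_{CR}=1-q_{CB}.
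\end{equation}
Write $\av{f}{C}=\sum_{v\in C}\din(v)f(v)\big/\sum_{v\in C}\din(v)$ for the size-biased average over $C$. The mean-field scores of~\cite{slc} are given by $a^{(1)}(v)=\din(v)$ and, for $v\in C$,
\begin{equation}\label{eq:mf}
\begin{aligned}
a^{(t+1)}(v)&=\din(v)\bigl(a^{(t)}(v)+g_t(C)\bigr),\\
g_t(C)&=(d-1)\bigl(q_{CB}\av{a^{(t)}}{B}+q_{CR}\av{a^{(t)}}{R}\bigr).
\end{aligned}
\end{equation}
Nodes of indegree zero have score zero. On the other nodes, \eqref{eq:mf} is multiplication by a matrix with positive entries. By Perron's theorem, $\lambda^{-t}a^{(t)}$ converges there to a positive eigenvector $a^{(\infty)}$, where $\lambda$ is the top eigenvalue.

\subsection{Bias in HITS: a term-by-term analysis}

Let $\overline{a^{(t)}(C)}$ be the ordinary average score in community $C$, and let $\overline{a^{(t)}(C,k)}$ be the average over its nodes of indegree $k$. Set $F(\rho)=q_{RB}/q_{BB}$. The following is the main theorem of~\cite{slc}, with the large-network limit made explicit.

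\begin{theorem}\label{thm:main}
Let $d\ge 2$, $r\in(0,1/2)$ and $\rho\in(0,1)$. Almost surely, the mean-field scores on the BPAM with $N$ nodes have the following properties.
\begin{enumerate}
\item For all large $N$, simultaneously for all $2\le t\le\infty$ and all indegrees $k\ge1$ present in both communities,
\begin{equation}\label{eq:main}
\overline{a^{(t)}(R)}<\overline{a^{(t)}(B)},\qquad
\av{a^{(t)}}{R}<\av{a^{(t)}}{B},\qquad
\overline{a^{(t)}(R,k)}<\overline{a^{(t)}(B,k)}.
\end{equation}
\item For each $k\ge1$ and nodes $u\in R$, $v\in B$ of indegree $k$,
\[
\frac{a^{(t)}(u)}{a^{(t)}(v)}\longrightarrow F(\rho)\qquad\text{as $N\to\infty$, uniformly in }2\le t\le\infty,
\]
and $F$ is a strictly increasing function of $\rho$.
\end{enumerate}
\end{theorem}

Both kinds of community average appear in~\cite{slc}, so we include both. The ratio in part 2 is evaluated there to leading order in $N$, which gives the same function $F$. At $\rho=1$ the two rows of $q$ coincide, and the ratio is exactly $1$. The restrictions on $d$, $t$ and $k$ are necessary: if $d=1$, $t=1$ or $k=0$, nodes of equal indegree have equal scores.

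We prove the theorem through three propositions, whose full proofs are in the Appendix. Let $\mu_C$ denote the mean indegree in community $C$. The first proposition is deterministic.

\begin{proposition}\label{prop:compare}
Suppose that $F=q_{RB}/q_{BB}<1$, that $0<\mu_R<\mu_B$, and that for some $\varepsilon<1$,
\begin{equation}\label{eq:dom}
\av{(\din)^j}{R}\le\varepsilon\,\av{(\din)^j}{B}\qquad\text{for all integers }j\ge1.
\end{equation}
Then for all $2\le t\le\infty$ the inequalities~\eqref{eq:main} hold, and any $u\in R$, $v\in B$ of indegree $k\ge1$ satisfy
\begin{equation}\label{eq:ratio}
0\le\frac{a^{(t)}(u)}{a^{(t)}(v)}-F\le\frac{(k+1)\,\varepsilon}{q_{BB}}.
\end{equation}
\end{proposition}

The other two supply its hypotheses and the dependence on $\rho$.

\begin{proposition}\label{prop:hub}
Let $\rho\in(0,1)$. Almost surely, there is a sequence $\varepsilon_N\to0$ such that, for all large $N$, we have $0<\mu_R<\mu_B$ and~\eqref{eq:dom} holds with $\varepsilon=\varepsilon_N$.
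\end{proposition}

\begin{proposition}\label{prop:mono}
The function $F$ is strictly increasing on $(0,1]$, and $F(1)=1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:hub} and~\ref{prop:mono}, Proposition~\ref{prop:compare} applies for all large $N$ with $\varepsilon=\varepsilon_N\to0$. This gives part 1 and the limit in part 2. The monotonicity is Proposition~\ref{prop:mono}.
\end{proof}

\paragraph{Intuition:} The quantity $g_t(C)$ is the bonus that a node of color $C$ earns per incoming edge. Blue nodes have the larger degrees, so if all past bonuses favored blue, then the blue average score is the larger one. A backward-forward step reaches blue more often from blue than from red, so the next bonus favors blue too. In a large network the red average is negligible, and each bonus is proportional to the chance of reaching blue. Raising $\rho$ mixes the colors in both halves of the step, which brings the ratio of the two chances closer to one.

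\section{Conclusions and Future Directions}

The bias of mean-field HITS follows from an ordering that the recursion preserves. Proposition~\ref{prop:compare} uses neither power laws nor the growth rule, so it applies to any pair of indegree sequences that meets its hypotheses. Two questions are natural next steps. The first is how far the exact HITS scores on the BPAM are from the mean-field ones. The second is which of the conclusions survive when the two communities have different outdegrees or different homophily parameters.

\section{Appendix}

\subsection{Degree growth in BPAM}

Write $\E_n$ for expectation given the history up to the network with $n$ nodes. Both degree bounds come from the following standard observation.

\begin{lemma}\label{lem:growth}
Let $X_n\ge0$ and $c_n>-n$ be determined by that history, with $\E_nX_{n+1}\le(1+c_n/n)X_n$. If $\limsup c_n\le c$ almost surely, then $X_n\le n^{c+o(1)}$ almost surely.
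\end{lemma}

\begin{proof}
The sequence $X_n/\prod_{i<n}(1+c_i/i)$ is a nonnegative supermartingale, so it is almost surely bounded. The product is at most $\exp\bigl(\sum_{i<n}c_i/i\bigr)\le n^{c+o(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hub}]
All limits below hold almost surely.

\emph{Mean indegrees.} We first recover the inequality $\alpha<r$ of~\cite{avin}. Equation~\eqref{eq:balance} says that
\begin{equation}\label{eq:H}
H:=2(\alpha-r)+rx-(1-r)y
\end{equation}
vanishes. As a function of $\alpha$ through~\eqref{eq:xy}, $H$ equals $-r$ at $\alpha=0$. At $\alpha=r$ it equals
\[
\rho r(1-r)\Bigl(\frac1{r+\rho(1-r)}-\frac1{1-r+\rho r}\Bigr),
\]
which is positive because $(1-\rho)(1-2r)>0$. So the unique root lies in $(0,r)$.

Put $\pi=2\alpha-r=r(1-x)+(1-r)y$, so that $0<\pi<\alpha<r$. The red nodes have total degree $(2\alpha+o(1))dN$ and total outdegree $(r+o(1))dN$, so they receive a share $\pi+o(1)$ of all edges. Hence $\mu_R\to d\pi/r\in(0,d)$ and $\mu_B\to d(1-\pi)/(1-r)>d$.

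\emph{Attachment rates.} Let $J_v$ be the number of edges that node $n+1$ sends to $v$. Each new edge ends in $R$ with conditional probability tending to $\pi$, and within a color it picks its target in proportion to degree. Therefore $\E_nJ_v=K_{C,n}\deg_n(v)/n$ for all $v\in C$, where
\[
K_{R,n}\to\frac{\pi}{2\alpha}<\frac12,\qquad K_{B,n}\to K:=\frac{1-\pi}{2(1-\alpha)}>\frac12.
\]

\emph{All red nodes.} Let $Q_n=\sum_{v\in R}\deg_n(v)^2$. Since $\sum_vJ_v^2\le d^2$ and the new node has degree $d$,
\[
\E_nQ_{n+1}\le(1+2K_{R,n}/n)\,Q_n+2d^2.
\]
For any positive integer $L$, Lemma~\ref{lem:growth} applies to $X_n=Q_n+Ln$ with $c_n=\max\{2K_{R,n},\,1+2d^2/L\}$. As $L$ is arbitrary, $Q_n\le n^{1+o(1)}$.

\emph{One blue node.} Let $Z_n\ge1$ be the degree of a fixed blue node $w$ of the initial graph. Since $J_w\le d$,
\[
\frac1{Z_{n+1}}\le\frac1{Z_n}\Bigl(1-\frac{J_w}{Z_n+d}\Bigr).
\]
So the lemma applies to $X_n=1/Z_n$ with $c_n=-K_{B,n}Z_n/(Z_n+d)>-n$. From $\limsup c_n\le-K/(1+d)$ we get $Z_n\to\infty$. Then $c_n\to-K$, and a second application gives $Z_n\ge n^{K-o(1)}$.

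\emph{Comparison.} Let $\Delta=\din(w)=Z_N-O(1)$. Since $2K>1$, we have $Q_N/\Delta^2\to0$. In particular, for large $N$ every red indegree is at most $\Delta$, and then for all $j\ge1$,
\[
\sum_{v\in R}\din(v)^{j+1}\le Q_N\Delta^{j-1}\le\frac{Q_N}{\Delta^2}\sum_{v\in B}\din(v)^{j+1}.
\]
This is~\eqref{eq:dom}, with $\varepsilon_N$ equal to $Q_N/\Delta^2$ times the ratio of the blue to the red total indegree. That ratio tends to $(1-\pi)/\pi$, so $\varepsilon_N\to0$.
\end{proof}

\subsection{A detailed comparison of authority scores}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Set $g_0(R)=g_0(B)=1$. For finite $t$ and $v\in C$, unrolling~\eqref{eq:mf} gives
\begin{equation}\label{eq:poly}
a^{(t)}(v)=\sum_{i=0}^{t-1}g_i(C)\,\din(v)^{t-i},
\end{equation}
and all the coefficients are positive.

\emph{The inequalities.} Suppose that $g_i(R)\le g_i(B)$ for all $i<t$, as is true for $t=1$. Applying~\eqref{eq:dom} to each term of~\eqref{eq:poly} gives
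\begin{equation}\label{eq:avg}
\av{a^{(t)}}{R}\le\varepsilon\,\av{a^{(t)}}{B}.
\end{equation}
Since the rows of $q$ sum to one, it follows that
\begin{equation}\label{eq:gap}
g_t(B)-g_t(R)=(d-1)(q_{BB}-q_{RB})\bigl(\av{a^{(t)}}{B}-\av{a^{(t)}}{R}\bigr)>0.
\end{equation}
By induction, \eqref{eq:avg} and~\eqref{eq:gap} hold for all $t\ge1$. This proves the second inequality in~\eqref{eq:main} and, by~\eqref{eq:poly}, the third. For the first, averaging~\eqref{eq:mf} over $C$ gives $\overline{a^{(t+1)}(C)}=\mu_C\bigl(\av{a^{(t)}}{C}+g_t(C)\bigr)$, so
\begin{equation}\label{eq:plain}
\overline{a^{(t+1)}(R)}\le\frac{\mu_R}{\mu_B}\;\overline{a^{(t+1)}(B)}.
\end{equation}

\emph{The ratio.} For $i\ge1$, the blue average cancels in $g_i(R)-Fg_i(B)$, and~\eqref{eq:avg} gives
\[
0\le g_i(R)-Fg_i(B)=(d-1)(1-F)\av{a^{(i)}}{R}\le\frac{\varepsilon}{q_{BB}}\,g_i(B).
\]
Inserting this in~\eqref{eq:poly}, where the term $i=0$ contributes $(1-F)k^t$, we get
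\[
0\le a^{(t)}(u)-Fa^{(t)}(v)\le k^t+\frac{\varepsilon}{q_{BB}}\,a^{(t)}(v).
\]
Now $\av{\din}{R}\ge1$, so~\eqref{eq:dom} gives $g_1(B)\ge q_{BB}/\varepsilon$. For $t\ge2$, we thus have $a^{(t)}(v)\ge k^{t-1}q_{BB}/\varepsilon$, and~\eqref{eq:ratio} follows.

\emph{The converged scores.} Inequalities~\eqref{eq:ratio}, \eqref{eq:avg} and~\eqref{eq:plain} are unchanged by rescaling the scores, so they pass to $t=\infty$. Define $g_\infty$ from $a^{(\infty)}$ as in~\eqref{eq:mf}. Then~\eqref{eq:gap} holds at $t=\infty$ too. A node $z\in C$ of indegree $k\ge1$ satisfies $(\lambda-k)a^{(\infty)}(z)=k\,g_\infty(C)>0$, so the third inequality in~\eqref{eq:main} also remains strict.
\end{proof}

\subsection{A detailed analysis of homophily}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
At $\rho=1$ we have $x=1-y$, so $F(1)=1$ by~\eqref{eq:q}. Let $\rho<1$. Then~\eqref{eq:xy} gives
\begin{equation}\label{eq:small}
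x<1-\alpha,\qquad y<\alpha.
\end{equation}

\emph{Both $x$ and $y$ increase with $\rho$.} Equation~\eqref{eq:balance} gives $r(1-x)<\alpha$. Its equivalent form $2(1-\alpha)=(1-r)+(1-r)(1-y)+rx$ gives $(1-r)(1-y)<1-\alpha$. Multiplying by the inequalities~\eqref{eq:small}, we see that
\[
U:=rx(1-x)\quad\text{and}\quad V:=(1-r)y(1-y)\quad\text{are both less than}\quad W:=\alpha(1-\alpha).
\]
Write $\logit p=\log\frac{p}{1-p}$, and recall that $p$ has derivative $p(1-p)$ with respect to $\logit p$. With $\ell=\log\rho$ and $\theta=\logit\alpha$, equation~\eqref{eq:xy} becomes
\[
\logit x=\ell-\theta,\qquad\logit y=\ell+\theta.
\]
The function $H$ in~\eqref{eq:H} thus has $\partial H/\partial\theta=2W-U-V>0$ at its unique root. By the implicit function theorem, $\theta$ is a differentiable function of $\ell$. Differentiating $H=0$ gives $2W\theta'+U(1-\theta')-V(1+\theta')=0$, that is,
\begin{equation}
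(W-U)(1-\theta')=(W-V)(1+\theta').
\end{equation}
So $1-\theta'$ and $1+\theta'$ have the same sign. Their sum is $2$, hence both are positive. These are the derivatives of $\logit x$ and $\logit y$.

\emph{The ratio increases with $x$ and $y$.} By~\eqref{eq:small}, $x+y<1$, and so~\eqref{eq:s} gives $s_B<r<s_R<1$. Put $m=1+x/(1-x-y)>1$. Then~\eqref{eq:q} reads $q_{CB}=(1-x-y)(m-s_C)$, so
\[
F=\frac{m-s_R}{m-s_B}<1.
\]
On the region $s_B<s_R<m$, this fraction is strictly increasing in $m$ and $s_B$, and strictly decreasing in $s_R$. As $x$ and $y$ increase, $m$ and $s_B$ increase and $s_R$ decreases, directly from their definitions. Hence $F$ is strictly increasing on $(0,1)$. It stays below $F(1)=1$ there, which completes the proof.
\end{proof}

\end{document}
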